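# Learning an Intersection of Halfspaces over a Smoothed Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We give polynomial-time algorithms for learning an intersection of any number of halfspaces in $n$ dimensions whose normals span a "relevant subspace" of constant dimension $k$. Examples are drawn from an unknown distribution on a ball of polynomial radius, perturbed by Gaussian noise, and then labeled without error. We need one further condition: inside the relevant subspace, either the target or the unperturbed distribution has radius at most a constant $R$ times the standard deviation of the noise. The distribution is otherwise arbitrary. Earlier algorithms for smoothed distributions take time $n^{\mathrm{poly}(1/\epsilon)}$ to reach error $\epsilon$, and ours take time $\mathrm{poly}(n/\epsilon)$.

When it is the target that is bounded, positive examples suffice, and the target may be any union of convex sets of inverse-polynomial volume. The exponent is then $O(R^2+k^2)$, and the term $R^2$ is optimal for statistical query algorithms. For such algorithms the exponent must grow with $R$ even when the target is a convex polygon. Our method uses moments of constant order to locate the relevant subspace roughly, and a linear program to turn each rough direction into an accurate one.

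## 1 Introduction

A few threshold units feeding an AND gate form about the smallest network for which no general polynomial-time learning algorithm is known. Blum and Kannan [4] showed that it can be learned when the inputs are uniform in a ball. They used first and second moments of the positive examples to find the low-dimensional subspace on which the label depends, and suggested that such statistics should be useful for "reasonably nice" distributions in general. Later extensions ask for global structure in the data, such as log-concavity or independence between the relevant and irrelevant attributes.

Here we show that local randomness can take the place of global structure. An adversary chooses a distribution, and Gaussian noise is added to each point before it is labeled, as in smoothed analysis [14]. The data may then consist of exponentially many far-apart clusters. The irrelevant attributes may be polynomially larger than the noise and correlated with the label. We show that the relevant directions can still be found, provided the noise is comparable to the size of the problem *within the relevant subspace*.

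### 1.1 Previous theoretical work

Baum [3] learned two homogeneous halfspaces over symmetric distributions. Blum and Kannan [4] handled any polynomial number of halfspaces with a relevant subspace of constant dimension, over the ball. Vempala treated convex concepts over a Gaussian [17], and halfspaces through the mean of a log-concave distribution [16]. For general log-concave distributions, Diakonikolas, Kane and Ma [7] learn functions of a constant number of halfspaces in time $\mathrm{poly}(n)2^{\mathrm{polylog}(1/\epsilon)}$. Their method relies on isoperimetry, which a smoothed distribution need not have.

Vempala and Xiao [18] and Diakonikolas, Ma, Ren and Tzamos [9] assume that the relevant and irrelevant attributes are independent. With no assumption on the distribution, Alman, Patel and Servedio [1] learn functions of a constant number of halfspaces in time $2^{\tilde O(\sqrt n)}$. For their intersections, quasi-polynomial time suffices if every example has an inverse-polynomial margin [12].

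Kane, Klivans and Meka [10] studied smoothed distributions with light tails. The best bound we know in that model is due to Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos [5], who learn low-dimensional concepts of bounded surface area in time $n^{\mathrm{poly}(1/\epsilon)}$. Lee, Mehrotra and Zampetakis [13] obtain bounds of this kind from positive examples, under a different notion of smoothness. These algorithms approximate the target by a polynomial, so the accuracy enters the exponent. Those of [5, 10] tolerate label noise, which ours do not. To our knowledge, no bound polynomial in both $n$ and $1/\epsilon$ was known in the settings below, even for a triangle or a pair of halfspaces.

### 1.2 Our results

Measure lengths in units of the noise, and let the unperturbed points, or *centers*, have length at most $N$. The target is a cylinder over a *cross-section* $S$ in a $k$-dimensional subspace $V$. For constants $k$ and $R$, we learn in time $\mathrm{poly}(n,N,1/\epsilon)$ in each of the following cases.

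- **Bounded centers** (Theorem 6). $S$ is any convex set, and the projections of the centers onto $V$ lie in a ball of radius $R$.
- **Bounded target** (Theorem 7). $S$ is a convex set inside a ball of radius $R$, and the distribution of centers is arbitrary. Convexity can be relaxed to cover unions of convex sets of inverse-polynomial volume, and Boolean functions of a constant number of halfspaces (Corollary 8).
- **Fixed shape** (Theorem 9). $S$ is a fixed convex set, possibly unbounded, and the centers have sub-Gaussian tails in $V$. Here the exponent depends on $S$.

A condition on scale is needed. For statistical query algorithms, the exponent must tend to infinity with $R$ even for convex polygons, and it must be $\Omega(R^2)$ for the class in Theorem 7 (Theorem 10). So for that class, an arbitrary smoothed distribution has the same dependence on $R$ as a single Gaussian. We do not settle the case of a constant number of halfspaces with $R$ unbounded, which contains the open problem of learning two halfspaces with a small margin.

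The idea is as follows. The variance argument of [4] is unavailable, because the adversary can use the centers to spread the positive examples out in $V$. However, the label does not depend on the noise in the irrelevant directions. Consequently, shifting the positive examples by a bounded irrelevant vector changes the second moment of any degree-$d$ polynomial by a factor of only $e^{O(\sqrt d)}$. A shift that carries them out of $S$ can change it by much more. A semidefinite program detects the difference and gives a direction that has constant correlation with $V$.

Improving this correlation by raising $d$ would put $\epsilon$ back in the exponent. Instead, we start at the mean of the positive examples and walk in the rough direction until we leave their convex hull. Near the mean, the hull of a polynomial-size sample looks like the product of the hull of $S$ with a large ball. A short walk must therefore leave through a face whose normal lies almost exactly in $V$, however rough the direction of the walk was.

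Several ingredients have precedents. Higher moments were used to detect a bounded relevant part in [18], under independence. The Gaussian gradient bound in Section 3.1 is standard and is used for dimension reduction in [6]. Halfspaces containing all the positive examples are central to [16]. The recursion on slices in Section 4.1 is that of [4].

## 2 Notation, definitions, and preliminaries

We write $|x|$ for Euclidean length and $\gamma$ for the standard Gaussian measure. A *smoothed distribution* $D$ on $\mathbf R^n$ is the law of $x=c+g$. Here the center $c$ has any distribution with $|c|\le N$, where $N\ge2$, and $g\sim\gamma$ is independent of $c$. The learner never sees $c$.

For a subspace $V$, let $x_V$ be the projection of $x$ onto $V$. The target is $P=\{x:x_V\in S\}$, where $\dim V=k$ and $S\subseteq V$ is measurable. We call $x_\perp=x-x_V$ the *irrelevant component* of $x$. A convex $S$ is taken to be closed, which changes $P$ on a null set. The distributions of the positive and negative examples are $D_+$ and $D_-$, with expectations $\mathbf E_+$ and $\mathbf E_-$. The *error* of a hypothesis is the probability under $D$ that it disagrees with $P$. We use the following observation throughout:

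$$\text{$g_\perp$ is independent of $c$, $g_V$ and the label, taken together.}\tag{1}$$

The numbers $k$ and $R\ge1$ are constants known to the learner, as is the bound $N$. Other constants, and the degrees of polynomials, may depend on $k$ and $R$. However, an $O(\cdot)$ in an exponent of a running time hides only an absolute constant. We assume $\epsilon\le1/2$ and put $L=\sqrt{\ln(2/\epsilon)}$. We ignore rounding, since the linear and semidefinite programs below need only be solved to inverse-polynomial precision.

We use these standard facts.

- For $g\sim\gamma$ in $\mathbf R^k$, $s\ge0$ and an integer $m\ge 1$,
$$\Pr[|g|\ge\sqrt k+s]\le e^{-s^2/2},\qquad \Pr[g_1\ge s]\ge\tfrac13e^{-(s+1)^2/2},\qquad \mathbf E|g|^{2m}\le(k+2m)^m.$$
Conditioned on an event of probability at least $\epsilon$, the mean of $g$ has length at most $\sqrt{2\ln(1/\epsilon)}$.
- Under $D$, the projection $x_V$ has density at most 1, and so does $u\cdot x$ for each unit vector $u$.
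- A convex set in $\mathbf R^k$ has Gaussian surface area at most $4k^{1/4}$ [2]. Hence, for convex $S$, the probability that $x_V$ is within $r$ of the boundary of $S$ is $O(r)$.
- With probability $1-\delta$, a sample of size $O((n+\log\frac1\delta)/\theta^2)$ estimates the probabilities of all halfspaces to within $\theta$ (the Vapnik–Chervonenkis bound).

## 3 Finding one nearly relevant vector

All our algorithms use two procedures. The first finds a small subspace, orthogonally to which shifts have little effect on polynomials.

**Lemma 1** *Let $Q$ be $D_+$ or $D_-$, and suppose the corresponding label has probability at least $\epsilon$. Let $d$ be a constant and $0<\eta,\delta<1$. Using examples from $Q$ and time $(nN)^{O(d)}(\epsilon\eta\delta)^{-O(1)}$, one can find with probability $1-\delta$ a subspace $U$ of dimension at most $2k$ such that*
$$\mathbf E_Q[q(x+h)^2]\le e^{6\sqrt d\,|h|}\left(\mathbf E_Q[q^2]+\eta\,\mathbf E_\gamma[q^2]\right)\tag{2}$$
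*for every $h\perp U$ and every polynomial $q$ of degree at most $d$.*

The second procedure is *ray shooting*. Let $X$ be a sample of positive examples with mean $a$, and let $e$ be a unit vector. The *length* of the ray is the largest $t$ for which $p=a+te$ lies in the convex hull of $X$. Its *normal* is a unit vector $v$ with $v\cdot x\le v\cdot p$ for all $x\in X$. Both come from the linear program
$$\max\{y\cdot e\;:\;y\cdot(x-a)\le1\text{ for all }x\in X\},$$
whose value is $1/t$ and whose solution gives $v=y/|y|$. The next lemma shows that a short ray has a nearly relevant normal.

**Lemma 2** *Suppose $\Pr[P]\ge\epsilon$. Let $\rho\ge1$ and $0<\alpha,\nu,\delta<1$. Let $B\subseteq V$ be a ball of radius $\rho$ with $\Pr[c_V\notin B\mid x\in P]\le1/(8N)$. Let $K$ be the convex hull of all convex subsets of $S\cap B$ that have volume at least $\nu$.*

*With probability $1-\delta$, a sample $X$ of $O\big((nNe^{\rho^2}/\epsilon\nu\delta\alpha^k)^{O(1)}\big)$ positive examples has the following properties. Its mean $a$ is within 1 of $\mathbf E_+x$. Moreover, whenever $|p-a|\le\rho$, $p_V\in K$, and $v$ is a unit vector with $v\cdot x\le v\cdot p$ for all $x\in X$,*
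$$|v_\perp|\le\alpha\qquad\text{and}\qquad v\cdot(p-a)\ge\epsilon/8.$$

The following theorem will supply a short ray.

**Theorem 3** *Let $S$ be convex, let all $c_V$ lie within $R$ of a point $z_0\in V$, and let both labels have probability at least $\epsilon$. There are a constant $d$ and an $\eta=1/\mathrm{poly}(N/\epsilon)$ for which the following holds. If $U_+$ and $U_-$ satisfy (2) for $D_+$ and $D_-$, then some unit vector $w\in V$ is at distance less than $1/2$ from $U_+$ or from $U_-$ and satisfies $w\cdot(z-z_0)\le O(L)$ for all $z\in S$.*

We first combine these three statements, and then prove them in Sections 3.1–3.3.

**Theorem 4** *Under the hypotheses of Theorem 3, one can find with probability $1-\delta$ a unit vector $v$ with $|v_\perp|\le\alpha$, in time $\mathrm{poly}(n,N,1/\epsilon,1/\alpha,1/\delta)$.*

**Proof.** Compute $U_+$ and $U_-$, and take an orthonormal basis of each. Shoot rays along the basis vectors and their negatives, and return the normal of the shortest ray.

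The vector $w$ of Theorem 3 has a projection of squared length at least $3/4$ on a space of dimension at most $2k$. So one of the directions tried has $w\cdot e\ge1/(2\sqrt k)$. We have $|a_V-z_0|\le R+\sqrt{2\ln(1/\epsilon)}+1$, and the hull of the sample lies in $P$. Hence that ray, and therefore the shortest one, has length $O(L)$.

Let $p$ be the end of the shortest ray. Take a ball $B$ about $z_0$ of radius $\rho=O(L)$, large enough that $\rho\ge|p-a|$, that $B$ contains $p_V$ and every $c_V$, and that $\Pr[x_V\notin B]\le\epsilon/2$. Then $S\cap B$ is convex, contains $p_V$, and has volume at least $\epsilon/2$. Lemma 2 applies with $\nu=\epsilon/2$, and $e^{\rho^2}$ is polynomial in $1/\epsilon$. ■

### 3.1 How to find the rough subspace

**Proof of Lemma 1.** Put $Q'=Q+\eta\gamma$ and $\|q\|^2=\int q^2\,dQ'$. Expansion in Hermite polynomials shows that a polynomial of degree at most $d$ in standard Gaussian variables satisfies $\mathbf E|\nabla q|^2\le d\,\mathbf Eq^2$. By (1), we may apply this in the variables $g_\perp$ with $c$ and $g_V$ fixed. The same argument applies to $\gamma$, so
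$$\int|(\nabla q)_\perp|^2\,dQ'\le d\,\|q\|^2.\tag{3}$$

There are $J\le(n+1)^d$ orthonormal Hermite polynomials $H_i$ of degree at most $d$, and each product $H_iH_j$ has variance $O(N^{4d}/\epsilon)$ under $Q$. By Chebyshev's inequality, a sample of the stated size estimates every $\mathbf E_Q[H_iH_j]$ to within $\eta/(4J)$ with probability $1-\delta$. Let $\hat Q$ be the empirical distribution plus $\eta\gamma$. Then, for all $q$ of degree at most $d$,
$$\Big|\int q^2\,d\hat Q-\|q\|^2\Big|\le\frac\eta4\,\mathbf E_\gamma q^2\le\frac14\|q\|^2.\tag{4}$$

Now find a symmetric matrix $M$ with $0\preceq M\preceq I$ and $\mathrm{tr}(I-M)\le k+\frac12$ such that
$$\int\nabla q^TM\nabla q\;d\hat Q\le2d\int q^2\,d\hat Q\qquad\text{for all $q$ of degree at most $d$.}$$
The last condition is a linear matrix inequality of size $J$, so this is a semidefinite program. The function $\nabla q^TM\nabla q$ is a sum of squares of polynomials, and (4) applies to each square. Thus (3) shows that the projection onto $V^\perp$ is feasible, even with $5d/3$ in place of $2d$.

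Let $U$ be spanned by the eigenvectors of $M$ with eigenvalue below $1/2$. The trace bound gives $\dim U\le2k$. For $h\perp U$, the derivative $\partial_hq=h\cdot\nabla q$ satisfies $(\partial_hq)^2\le2|h|^2\,\nabla q^TM\nabla q$. Using (4) twice,
$$\|\partial_hq\|^2\le2|h|^2\cdot\tfrac43\cdot2d\cdot\tfrac54\,\|q\|^2\le9d\,|h|^2\|q\|^2 .$$
Differentiation does not raise the degree, so this bound can be iterated. Taylor's formula $q(\cdot+h)=\sum_j\partial_h^jq/j!$ then gives $\|q(\cdot+h)\|\le e^{3\sqrt d|h|}\|q\|$, which implies (2). ■

### 3.2 Why the rough subspace is useful

We show that a bounded shift orthogonal to $U$ cannot carry many examples across a boundary that confines them.

**Lemma 5** *Let $U$ satisfy (2) with $d=2m$. Let $A\ge1$, and let $f$ be a polynomial of degree at most 2 with $f\ge0$ almost surely under $Q$. Suppose that $\mathbf E_Qf^{2m}\le A^{2m}$ and $\eta\,\mathbf E_\gamma(2+|f|)^{2m}\le1$. Then for every $h\perp U$,*
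$$\Pr\nolimits_Q[f(x+h)\le-1]\le12\exp\big(9\sqrt m\,|h|-m/\sqrt A\big).$$

**Proof.** Let $q=T_m(1-f/2A)$, where $T_m$ is the Chebyshev polynomial. Recall that $|T_m(y)|\le1$ for $|y|\le1$ and $|T_m(y)|\le|2y|^m$ otherwise. So $|q|\le(2+|f|)^m$ everywhere, and $|q|\le\max(1,f/A)^m$ wherever $f\ge0$. The right side of (2) is therefore at most $3e^{9\sqrt m|h|}$.

For $y\ge1$ we have $T_m(y)\ge\frac12(y+\sqrt{y^2-1})^m$. So wherever $f\le-1$,
$$q^2\ge\tfrac14\big(1+1/\sqrt A\big)^{2m}\ge\tfrac14e^{m/\sqrt A}.$$
Markov's inequality finishes the proof. ■

**Proof of Theorem 3.** Write $z=x_V$, and let $r$ be the distance from $z_0$ to the complement of $S$. Put
$$b=2R+\sqrt k+3,\qquad\lambda=10b+10,\qquad r_0=100C_1\lambda^2,$$
where $C_1\ge1$ is an absolute constant that appears in Case 2. We take $d=2m$ for a sufficiently large constant $m\ge r_0^2$.

Since both labels have probability at least $\epsilon$, both $S$ and its complement come within $O(L)$ of $z_0$. Also $|z_0|\le N+R$. The polynomials $f$ below therefore satisfy $|f(x)|=O((|x_V|+N+L)^2)$, and an inverse-polynomial $\eta$ meets the condition of Lemma 5.

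*Case 1: $r\le r_0$.* Here we use the positive examples. Let $y$ be the point of $S$ nearest to $z_0$. Either $y$ is on the boundary of $S$, or $y=z_0$ is within $r_0$ of it. So there are a unit vector $w\in V$ and a number $0\le\beta\le r_0$ such that
$$f=\beta-w\cdot(z-y)$$
is nonnegative on $S$. In particular $w\cdot(z-z_0)\le O(L)$ on $S$.

We claim that under $D_+$ the distance $|z-y|$ is stochastically at most $R+|g|$, where $g$ is standard Gaussian in $\mathbf R^k$. Fix a center $c$, and let $y'$ be the point of $S$ nearest to $c_V$. Projection onto a convex set is a contraction, so $|y'-y|\le R$. Write $z=y'+s\xi$ with $|\xi|=1$. Every direction $\xi$ that enters $S$ has $\xi\cdot(y'-c_V)\ge0$, and the values of $s$ with $z\in S$ form an interval starting at 0. So, given $c$ and $\xi$, the density of $s$ is $s^{k-1}e^{-s^2/2}$ times a nonincreasing function. This proves the claim.

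We may thus take $A=r_0+R+\sqrt{k+2m}$. Also $f\le r_0+R+\sqrt{2k}$ with probability at least $1/2$. Suppose the projection $w'$ of $w$ onto $U_+^\perp$ had length at least $1/2$. The shift $h=2(r_0+R+\sqrt{2k}+1)\,w'/|w'|$ would then give $f(x+h)\le-1$ with probability at least $1/2$. But Lemma 5 bounds this probability by $12\exp(O(\sqrt m)-\Omega(m^{3/4}))$, a contradiction for large $m$.

*Case 2: $r>r_0$.* Here we use the negative examples. Place the origin of $V$ at $z_0$ and let $Y=|z|-r$, which is nonnegative under $D_-$. The set $S$ has a supporting hyperplane at distance $r$, so an example is negative with probability at least $\frac13e^{-(r+R+1)^2/2}$. For $s\ge0$ we also have $\Pr_D[Y\ge b-2+s]\le e^{-(r+R+1+s)^2/2}$. Dividing,
$$\Pr\nolimits_{D_-}[Y\ge b-2+s]\le3e^{-s^2/2}.\tag{5}$$
Hence $(\mathbf E_-Y^j)^{1/j}\le b+C_0\sqrt j$ for all $j\ge1$, with $C_0$ absolute. Let
$$f=\frac{|z|^2-r^2}{2r}=Y+\frac{Y^2}{2r}.$$
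Since $b\le r_0\le\sqrt m$, we may take $A=C_1m/r_0$ for an absolute constant $C_1\ge1$. Then $m/\sqrt A=10\lambda\sqrt m$.

By (5), $Y\le b$ with probability at least $1/2$. Partition the unit sphere of $V$ into a constant number of parts of diameter at most $1/5$. This gives a set $F$ of negative points, of constant probability under $D_-$, that have $r\le|z|\le r+b$ and whose directions $z/|z|$ lie in one part.

Choose $z_1\in F$ and a unit vector $w\in V$ with $w\cdot z\le w\cdot z_1$ on $S$. This upper bound is at most $r+b=O(L)$, as the theorem requires. Since $rw\in S$, we have $w\cdot z_1\ge r$, and so $\big|w-z_1/|z_1|\big|^2\le2b/r\le1/100$. Thus every point of $F$ has direction within $3/10$ of $w$.

Suppose the projection $w'$ of $w$ onto $U_-^\perp$ had length at least $1/2$, and let $h=-\lambda w'/|w'|$. Each $z\in F$ would have $z\cdot h\le-\lambda r/5$, and so
$$f(x+h)=f(x)+\frac{z\cdot h}{r}+\frac{|h_V|^2}{2r}\le2b-\frac\lambda5+1=-1.$$
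Lemma 5 would then bound the probability of $F$ by $12e^{-\lambda\sqrt m}$, again a contradiction for large $m$. ■

### 3.3 Why a short ray has a nearly relevant normal

**Proof of Lemma 2.** Let $\bar x=\mathbf E_+x$ and
$$\theta=\frac{\epsilon}{5N}\cdot\nu\Big(\frac{\alpha}{2\rho}\Big)^k(2\pi)^{-k/2}e^{-2\rho^2}\cdot\frac13e^{-(\rho+4)^2/2}.$$
Take $X$ large enough that, with probability $1-\delta$, it estimates the $D_+$-probability of every halfspace to within $\theta/2$, and $|a-\bar x|\le1$. The latter follows from Chebyshev's inequality, since $\mathbf E_+|x|^2\le(N^2+n)/\epsilon$.

Let $p$ and $v$ be as in the statement. Suppose $|v_\perp|>\alpha$, and put $u=v_\perp/|v_\perp|$. We describe three events that together produce a positive example beyond the hyperplane.

(i) *The center is favorable.* By (1), the variable $u\cdot(c-\bar x)$ has mean zero given a positive label, and it is at most $2N$. So it is at least $-1$ with conditional probability at least $1/(2N+1)$. Discarding the centers with $c_V\notin B$ leaves at least $1/(5N)$. Unconditionally, then, with probability at least $\epsilon/(5N)$ we have $c_V\in B$ and $u\cdot(c-\bar x)\ge-1$.

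(ii) *The relevant component is nearly extreme.* Since $p_V\in K$, there are a convex set $K_0\subseteq S\cap B$ of volume at least $\nu$ and a point $z^*\in K_0$ with $v\cdot z^*\ge v\cdot p_V$. Shrink $K_0$ toward $z^*$ by the factor $\alpha/(2\rho)$. The resulting set lies in $S\cap B$, and its points satisfy $v\cdot z\ge v\cdot p_V-\alpha$. Given any center with $c_V\in B$, the point $x_V$ falls in this set with probability at least $\nu(\alpha/2\rho)^k(2\pi)^{-k/2}e^{-2\rho^2}$.

(iii) *The irrelevant noise is large.* Independently of (i) and (ii), we have $u\cdot g\ge\rho+3$ with probability at least $\frac13e^{-(\rho+4)^2/2}$.

When all three occur, $x$ is positive and
$$u\cdot(x-p)=u\cdot(c-\bar x)+u\cdot g+u\cdot(\bar x-a)+u\cdot(a-p)\ge-1+(\rho+3)-1-\rho=1.$$
So $v\cdot(x-p)\ge|v_\perp|-\alpha>0$. The halfspace $\{x:v\cdot x>v\cdot p\}$ thus has $D_+$-probability at least $\theta$ and must contain a point of $X$. This contradiction shows that $|v_\perp|\le\alpha$.

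Finally, the slab $0\le v\cdot(p-x)\le\epsilon/4$ has $D_+$-probability at most $1/4$, so it holds at most half of $X$. Averaging $v\cdot(p-x)$ over $X$ gives $v\cdot(p-a)\ge\epsilon/8$. ■

## 4 The algorithms

### 4.1 Bounded centers

**Theorem 6** *Let $S$ be convex, and let the projections $c_V$ of all centers lie in a ball of radius $R$. From labeled examples one can find, with probability $1-\delta$, a hypothesis of error at most $\epsilon$ in time $\mathrm{poly}(n,N,1/\epsilon,\log(1/\delta))$.*

**Proof.** It is enough to achieve *expected* error $\epsilon$ in polynomial time. Markov's inequality, repetition and a test sample then give the theorem.

We use induction on $k$, for all $R$ at once. When $k=0$ the label is constant. Otherwise, let $s'$ be the number of examples needed with parameters $k-1$, $R+1$ and $\epsilon/8$. The quantities $\alpha$ and $s$ are chosen below.

THE ALGORITHM

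1. Estimate the probabilities of the two labels to within $\epsilon/8$, with failure probability $\epsilon/8$. If one estimate is below $\epsilon/4$, return the other label.
2. Use Theorem 4 to find a unit vector $v$ with $|v_\perp|\le\alpha$, with failure probability $\epsilon/8$.
3. Draw $s$ new examples and sort them into the slices $j\alpha\le v\cdot x<(j+1)\alpha$, for integers $j$.
4. In each slice with at least $s'$ examples, project the first $s'$ onto $v^\perp$, keep their labels, and learn recursively.

A point is classified by applying the hypothesis of its slice to its projection. If the slice has no hypothesis, the point is called negative.

*The subproblems.* Fix $v$ as in step 2. There is a rotation $\mathcal O$ with $\|\mathcal O-I\|\le2\alpha$ that takes $v_V/|v_V|$ to $v$. In slice $j$, consider the concept
$$P_j=\{y\in v^\perp:y+j\alpha v\in\mathcal OP\}.$$
It is convex, and it depends only on the projection onto $\mathcal OV\cap v^\perp$, which has dimension $k-1$.

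The slice of an example is determined by $c$ and $v\cdot g$, and the rest of $g$ is independent of these. So the projected examples of a slice have exactly a smoothed distribution, with reweighted centers. If $2\alpha N\le1$, the projections of these centers onto $\mathcal OV\cap v^\perp$ lie in a ball of radius $R+1$. The induction hypothesis therefore applies to $P_j$.

Call $x$ *bad* if its label differs from the label that $P_j$ gives its projection, where $j$ is its slice. The latter is the label under $P$ of a point within $\alpha+2\alpha|x|$ of $x$. So a bad $x$ either has $|x|>\alpha^{-1/2}$, or has $x_V$ within $3\sqrt\alpha$ of the boundary of $S$. Hence
$$\Pr[x\text{ is bad}]\le\alpha(N^2+n)+O(\sqrt\alpha).$$
Choose an inverse-polynomial $\alpha\le1/(2N)$ for which this is at most $\epsilon/(8(s'+1))$.

*Error analysis.* If the estimates in step 1 are accurate and the algorithm stops there, its error is at most $3\epsilon/8$. If they are accurate and it continues, both labels have probability at least $\epsilon/8$, so Theorem 4 applies. Suppose step 2 succeeds. A random test point can then be misclassified in three ways.

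- *Its slice has too few examples.* All but $\epsilon/16$ of the probability lies in $J=O((N+L)/\alpha)$ slices. Among the $s$ examples and the test point, at most $Js'$ lie in one of these slices with fewer than $s'$ companions. By symmetry this case has probability at most $\epsilon/16+Js'/s$, which is at most $\epsilon/8$ for $s=\lceil16Js'/\epsilon\rceil$.
- *It, or one of the first $s'$ examples in its slice, is bad.* Think of the examples as coming from an infinite stream. Each of these $s'+1$ points then has distribution $D$, so this case has probability at most $\epsilon/8$.
- *The recursive call would err on it even with the labels of $P_j$.* This has probability at most $\epsilon/8$.

Adding the failure probabilities of steps 1 and 2, the expected error is below $\epsilon$.

*Number of examples needed.* Both $1/\alpha$ and $s$ are polynomial in $s'$, $n$, $N$ and $1/\epsilon$, and there are at most $s$ recursive calls. The depth of the recursion is the constant $k$, so the sample size and running time are polynomial. ■

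### 4.2 Bounded targets

For a bounded target we need no slices. A single subspace $U$ approximates all of $V$, which is an analogue for higher moments of the spanning property conjectured in [4].

**Theorem 7** *Let $S$ lie in a ball of radius $R$ and be a union of convex sets, each of volume at least $\nu$, where $0<\nu<1$. Let $D$ be any smoothed distribution with $\Pr[P]\ge\epsilon$. From positive examples alone one can find, with probability $1-\delta$, a hypothesis of error at most $\epsilon$ in time*
$$O\Big(\big(nN/\epsilon\nu\delta\big)^{O(R^2+k^2)}\Big).$$
*If $S$ is convex, one may take $\nu=\epsilon$.*

(If $\Pr[P]<\epsilon$, the all-negative hypothesis already has error below $\epsilon$.)

**Proof.** The last sentence of the theorem holds because $x_V$ has density at most 1. For a large constant $C$, put
$$N'=N+\sqrt n+\sqrt{2\ln(4/\epsilon)},\qquad r=\epsilon\nu^{k+1}/C,\qquad\alpha=(r/N')(\epsilon/C)^k.$$

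THE ALGORITHM

1. Compute $U$ for $D_+$ by Lemma 1, with $d=\lceil900R^2\rceil$.
2. Draw a sample $X$ as in Lemma 2. For $j=1,\dots,k$, take an orthonormal basis of $U\cap\{v_1,\dots,v_{j-1}\}^\perp$. Shoot rays along the basis vectors and their negatives, and let $v_j$ be the normal of the shortest. Let $\hat V$ be the span of $v_1,\dots,v_k$.
3. Draw $O(r^{-k}/\epsilon\delta)$ new positive examples and store those of length at most $N'$. Call $x$ positive if $|(x-x')_{\hat V}|\le2r$ for some stored $x'$.

*Step 1.* Let $z_0$ be the center of the ball containing $S$. Since $\Pr[P]\ge\epsilon$, we have $|z_0|\le N+O(L)$. We claim that
$$\text{every unit vector $w\in V$ is at distance less than $1/2$ from $U$.}\tag{6}$$
Otherwise there is an $h\perp U$ with $|h|=6R$ and $w\cdot h\ge3R$. Let $q=(w\cdot(x-z_0)/R)^d$. On positive examples, $|q(x)|\le1$ and $q(x+h)\ge2^d$. We choose $1/\eta=O((N/\epsilon)^{2d})$ large enough that $\eta\,\mathbf E_\gamma q^2\le1$. Then (2) gives $4^d\le2e^{36R\sqrt d}\le2e^{1.2d}$, which is false.

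*Step 2.* By (6), the projection of $V$ onto $U$ has dimension $k$, and its unit vectors $e$ satisfy $|e_V|^2\ge3/4$. One of them is orthogonal to $v_1,\dots,v_{j-1}$. So some vector $e$ of the basis used in round $j$ has $|e_V|\ge1/(2\sqrt k)$. The projection of the hull onto $V$ has diameter at most $2R$, so the shortest ray has length at most $T=4R\sqrt k$.

Let $B$ be the ball about $z_0$ of radius $\rho=T+\sqrt{2\ln(8N/\epsilon)}$. A center with $c_V\notin B$ yields a positive example with probability at most $\epsilon/(8N)$. So Lemma 2 applies, and its set $K$ is the convex hull of $S$. It gives $|(v_j)_\perp|\le\alpha$ and $v_j\cdot e\ge\epsilon/(8T)$, where $e$ is now the direction of the shortest ray.

Since $e$ is orthogonal to the earlier normals, $v_j$ is at distance at least $\epsilon/(8T)$ from their span. The singular values of the matrix $(v_1,\dots,v_k)$ are at most $\sqrt k$, and their product is at least $(\epsilon/8T)^k$. So the least one is $\Omega(\epsilon^k)$. Every unit vector of $\hat V$ therefore has an irrelevant component of length $O(\alpha/\epsilon^k)\le r/(2N')$. As the dimensions are equal, the projections onto $V$ and $\hat V$ differ by at most $r/(2N')$ in operator norm. For two points of length at most $N'$, their distances in $V$ and in $\hat V$ thus differ by at most $r$.

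*Error analysis.* There are three sources of error.

- Points longer than $N'$ have probability at most $\epsilon/4$.
- Cut the ball containing $S$ into $O(r^{-k})$ cells of diameter at most $r$. A positive point of length at most $N'$ is classified correctly if its cell holds a stored example. The expected probability of the remaining such points is at most the number of cells divided by the sample size. So it is at most $\epsilon/4$ with probability $1-\delta/3$.
- A misclassified negative point of length at most $N'$ has $x_V$ outside $S$ but within $3r$ of it. By Lemma 12 in the appendix, this region has volume, and hence probability, $O(r/\nu^{k+1})\le\epsilon/4$.

Step 1 takes time $O((nN/\epsilon\delta)^{O(R^2)})$. The cost of the other steps is governed by $\alpha^{-k}$ and is $O((nN/\epsilon\nu\delta)^{O(k^2)})$. ■

**Corollary 8** *Let $\ell$ be a constant. If $S$ lies in a ball of radius $R$ and is a union of $\ell$ convex sets, then $P$ can be learned from labeled examples over any smoothed distribution in time $\mathrm{poly}(n,N,1/\epsilon,1/\delta)$. This covers every Boolean function of a constant number of halfspaces whose cross-section lies in such a ball.*

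**Proof.** Suppose $\Pr[P]\ge\epsilon$. Let $\nu_0=1/2$ and $\nu_{i+1}=\nu_i\epsilon\delta/(4\ell s_i)$, where $s_i$ is the sample size in Theorem 7 for volume $\nu_i$ and error $\epsilon/4$. For some $i\le\ell$, no piece has volume in $[\nu_{i+1},\nu_i)$.

The pieces smaller than $\nu_{i+1}$ have total probability at most $\epsilon\delta/(4s_i)$. So with probability $1-\delta/4$, a run with parameter $\nu_i$ behaves exactly as it would on the union of the large pieces. When that run succeeds, its error is at most $\epsilon/2$. Try every $i$, add the all-negative hypothesis to cover the case $\Pr[P]<\epsilon$, and choose with a test sample. Rescaling $\epsilon$ and $\delta$ by constants completes the proof. ■

### 4.3 Sub-Gaussian centers

**Theorem 9** *Fix a closed convex set $S_0\subseteq\mathbf R^k$ that has nonempty interior and contains no line. Let $P=\{x:Wx\in S_0\}$, where $W$ is an unknown matrix with orthonormal rows, and suppose $\mathbf E\exp(|Wc|^2/R^2)\le2$. Then $P$ can be learned from positive examples alone in time $\mathrm{poly}(n,N,1/\epsilon,1/\delta)$, where the polynomial depends on $S_0$ and $R$.*

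A convex set that contains a line is a cylinder, so that case reduces to a smaller $k$.

**Proof.** Identify $V$ with $\mathbf R^k$, and let constants depend on $S_0$. We use the algorithm of Section 4.2 with other constants and with $r=\epsilon/C$. The density of $z=Wx$ is bounded below on each compact set, so $\Pr[P]$ is at least a constant. Hence $(\mathbf E_+|z|^{2m})^{1/2m}=O(\sqrt m)$.

Since $S_0$ contains no line, it lies in $k$ halfspaces $w_i\cdot z\le\beta_i$ with linearly independent unit normals. Fix a constant $\kappa>0$. If $w_i$ is at distance at least $\kappa$ from $U$, then some shift $h\perp U$ of length $O(1/\kappa)$ makes $f=\beta_i-w_i\cdot z$ at most $-1$ with probability at least $1/2$. For a large constant $m$, this contradicts Lemma 5 with $A=O(\sqrt m)$. So every $w_i$ is within $\kappa$ of $U$, and for small $\kappa$ this gives (6).

If $|e_V|\ge1/(2\sqrt k)$, then some $|w_i\cdot e|$ is at least a constant. Since $|a_V|=O(1)$, one of the rays along $\pm e$ has length $O(1)$. Lemma 2 applies to a ball $B$ about the origin of radius $O(\sqrt{\log N})$, with $K=S_0\cap B$ and $\nu$ constant. The analysis of step 2 now goes through unchanged.

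In step 3, cut into cells a ball of radius $O(L)$ that contains $z$ with probability $1-\epsilon/4$, and enlarge the sample accordingly. False positives of length at most $N'$ have probability $O(r)$, because $S_0$ is convex. ■

## 5 Why the exponent must depend on the radius

A statistical query algorithm [11] sees the data only by asking for the expectations of $[-1,1]$-valued functions of a labeled example, each to within some tolerance.

**Theorem 10** *The following hold for statistical query algorithms that succeed with probability at least $1/2$, for all large $n$.*

*(a) For every $C$ there are an $R$ and a convex polygon $S$ with the following property. Let $k=2$ and $N=n^2$, let the cross-section be a copy of $S$, and let it and all $c_V$ lie within $R$ of the origin. Reaching error $1/4$ on all such instances requires a tolerance below $n^{-C}$ or $2^{\Omega(n^{1/4})}$ queries.*

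*(b) For every large $R$ there are an $\epsilon>0$ and a finite union of intervals $S\subseteq[-R,R]$ with the following property. Even for $k=1$ and $D=\gamma$, reaching error $\epsilon$ requires a tolerance of $n^{-\Omega(R^2)}$ or $2^{\Omega(\sqrt n)}$ queries.*

We use the hidden-direction method of Diakonikolas, Kane and Stewart [8], and part (b) is a direct application of it. Tiegel [15] connected such instances with intersections of halfspaces. The additional work in (a) is to match moments exactly even though the noise sometimes changes the label.

**Fact 11** *Let $\zeta\in\mathbf R^j$ be a labeled random vector that, given either label, has a bounded density relative to $\gamma$ and agrees with $\gamma$ in all moments of degree at most $m$. Let $B_1,\dots,B_J$ be matrices with $j$ orthonormal rows and $\|B_iB_{i'}^T\|\le\kappa$ for $i\ne i'$. In instance $i$, the example $\xi$ has $B_i\xi=\zeta$ and is independently standard Gaussian in the other directions. In the null instance, $\xi\sim\gamma$ is independent of the label.*

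*Then there is a $C'$, depending only on the labeled law of $\zeta$, such that for $\tau\ge C'\kappa^{m/2}$ each query differs from its null value by more than $\tau$ in at most $C'/\tau^2$ instances.*

**Proof.** Let $1+F_i$ be the density of instance $i$ relative to the null. For each label, $F_i$ has no Hermite terms of degree at most $m$. So $\mathbf EF_i^2=O(1)$ and $|\mathbf EF_iF_{i'}|=O(\kappa^m)$ under the null. If $s$ instances deviate, then for suitable signs the Cauchy–Schwarz inequality gives $s^2\tau^2\le\mathbf E(\sum\pm F_i)^2=O(s+s^2\kappa^m)$. ■

Consequently, an algorithm that makes $o(J\tau^2)$ queries of tolerance at least $2\tau$ can be given the null answers in almost every instance. The error of its hypothesis is one more query, so that error is then at least the probability of the rarer label minus $\tau$. We also use that $\mathbf R^\ell$ contains $2^{\Omega(\sqrt\ell)}$ unit vectors with pairwise inner products at most $\ell^{-1/4}$ in absolute value, as a random choice shows.

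**Proof of Theorem 10(a).** We first build $\zeta\in\mathbf R^3$. Let $g'\sim\gamma$ in $\mathbf R^2$. For $a=(s,b)\in\mathbf R\times\mathbf R^2$, let $\phi(a)$ list the moments of $(s,(b+g')/\sqrt2)$ of degrees $0$ to $m$. The coordinates of $\phi$ form a basis of the polynomials in $a$ of degree at most $m$. Their average $\phi^*$ over $a\sim\gamma$ lists the moments of $\gamma$.

A nonzero nonnegative polynomial has positive Gaussian mean, so $\phi^*$ is interior to the convex cone generated by the vectors $\phi(a)$. It is then interior to the cone generated by those with $a$ in some finite set $A_+$. This property survives small perturbations. So there is a second such set $A_-$ that shares no value of $s$ with $A_+$.

Points on a parabola are in convex position. Hence some closed convex polygon $S_1$ contains the points $(s,s^2)$ coming from $A_+$ in its interior and omits those coming from $A_-$. For a large number $\Lambda$, put $S=\Lambda S_1$. Given $a=(s,b)$, draw $t$ uniformly within $1/\Lambda$ of $s$ and let $\zeta=(t,(b+g')/\sqrt2)$. Label it positive if
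$$(\Lambda t,\Lambda t^2)+b+g'\in S.$$

Let $\Phi(a)$ list the moments of $\zeta$ restricted to each of the two labels. As $\Lambda\to\infty$, it tends to $(\phi(a),0)$ for $a\in A_+$ and to $(0,\phi(a))$ for $a\in A_-$. So for a large $\Lambda$ depending only on $m$, the vector $(\phi^*/2,\phi^*/2)$ is a nonnegative combination of the $\Phi(a)$. The coordinates of degree zero show that the weights sum to 1. Draw $a$ with these weights. Then the labels are balanced and $\zeta$ satisfies the hypotheses of Fact 11.

We now embed $\zeta$. Suppose $n=\ell+\ell^2$; other values of $n$ are handled by adding coordinates of pure noise. For a unit vector $w\in\mathbf R^\ell$, let $V$ be spanned by $(w,0)$ and $(0,ww^T)$. Let $y\in\mathbf R^\ell$ have $w\cdot y=t$, and let $c'\in\mathbf R^n$ have $c'_V=b$. Let both be independently standard Gaussian in their other directions. Take the center to be
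$$c=(\Lambda y,\Lambda yy^T)+c'.$$
With $g_V=g'$, the label of $x=c+g$ is the one defined above. Both $S$ and $c_V$ are bounded in terms of $m$.

The example $x$ is a fixed function of $\xi=(y,(c'+g)/\sqrt2)$, and $\xi$ has the form required by Fact 11. For two vectors $w$ and $w'$, the matrix $B_wB_{w'}^T$ is diagonal with entries $w\cdot w'$, $w\cdot w'$ and $(w\cdot w')^2$. So we may take $\kappa=\ell^{-1/4}$, $J=2^{\Omega(n^{1/4})}$ and $\tau=\Theta(n^{-m/16})$, and choose $m>16C$.

Finally, replace each center longer than $n^2$ by its projection onto $V$. This changes the distribution by $e^{-\Omega(n)}$ in total variation, which is negligible next to $\tau$. ■

**Proof of Theorem 10(b).** The $j$-point Gauss quadrature rule for $\gamma$ has distinct nodes in $[-2\sqrt j,2\sqrt j]$ and positive weights, and it is exact in degrees below $2j$. Take $j=\lfloor(R-1)^2/4\rfloor$ and $S=\bigcup_{i\le j}[s_i,s_i+\beta\lambda_i]$.

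The $2j$ numbers $\beta^{-1}\int_Sz^l\,d\gamma$, for $0\le l<2j$, extend smoothly to $\beta=0$. There they equal $\sum_i\lambda_i\varphi(s_i)s_i^l$, where $\varphi$ is the Gaussian density. At the quadrature rule they are the Gaussian moments. Their Jacobian in $(s,\lambda)$ is nonsingular there, being a confluent Vandermonde matrix up to column operations.

By the implicit function theorem, they remain the Gaussian moments for some small $\beta>0$ and nearby $(s,\lambda)$. Then $\gamma(S)=\beta$, and both labels match $2j-1$ moments. Apply Fact 11 with $m=2j-1$ and $\kappa=n^{-1/4}$, and take $\epsilon=\beta/2$. ■

## References

[1] J. Alman, S. Patel, and R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

[2] K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete and Computational Geometry*, 10:411–420, 1993.

[3] E. B. Baum. Polynomial time algorithms for learning neural nets. In *Proceedings of COLT*, pages 258–272, 1990.

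[4] A. L. Blum and R. Kannan. Learning an intersection of a constant number of halfspaces over a uniform distribution. *Journal of Computer and System Sciences*, 54(2):371–380, 1997.

[5] G. Chandrasekaran, A. R. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. In *Proceedings of COLT*, 2024. arXiv:2407.00966.

[6] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616, 2023.

[7] I. Diakonikolas, D. M. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

[8] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proceedings of FOCS*, pages 73–84, 2017.

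[9] I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. arXiv:2511.09832, 2025.

[10] D. M. Kane, A. R. Klivans, and R. Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. In *Proceedings of COLT*, 2013.

[11] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

[12] A. R. Klivans and R. A. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74(1):35–48, 2008.

[13] J. H. Lee, A. Mehrotra, and M. Zampetakis. Smoothed analysis of learning from positive samples. In *Proceedings of STOC*, 2026. arXiv:2504.10428.

[14] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

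[15] S. Tiegel. Improved hardness results for learning intersections of halfspaces. In *Proceedings of COLT*, 2024.

[16] S. Vempala. A random-sampling-based algorithm for learning intersections of halfspaces. *Journal of the ACM*, 57(6), 2010.

[17] S. Vempala. Learning convex concepts from Gaussian distributions with PCA. In *Proceedings of FOCS*, 2010.

[18] S. Vempala and Y. Xiao. Structure from local optima: learning subspace juntas via higher order PCA. arXiv:1108.3329, 2011.

## Appendix

**Lemma 12** *Let $S\subseteq\mathbf R^k$ lie in a ball of radius $R$ and be a union of convex sets, each of volume at least $\nu$. For $r\le\nu<1$, the points that are within $r$ of $S$ but not in $S$ have volume $O(r/\nu^{k+1})$.*

**Proof.** The volume of a convex body is at most its inradius times its surface area, and the surface area of each piece is at most that of the enclosing ball. So each piece contains a ball of radius $2s$, for some $s=\Theta(\nu)$. Take an $s$-net of the enclosing ball with $O(s^{-k})$ points. Each piece then contains the ball of radius $s$ about some net point $y$. Let $S_y$ be the union of the pieces that contain this ball.

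By convexity, dilating such a piece about $y$ by the factor $1+2r/s$ gives a set that contains all points within $r$ of the piece. The same is therefore true of $S_y$. This dilation adds volume $((1+2r/s)^k-1)\,\mathrm{vol}(S_y)=O(r/s)$. Summing over the net gives the bound. ■
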